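# Between GoLore and GaLore: Subspace Optimization with Finitely Many Power Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

GaLore takes its training subspace from the exact SVD of a stochastic gradient and may fail to converge. GoLore draws the subspace uniformly at random and converges, at a cost that grows with the matrix dimension. These two rules are the power method run forever and the power method not run at all. We determine what happens in between. With $p\ge1$ power steps, rank $r$ and true gradients of effective rank $k$, the worst-case mean squared gradient norm after $T$ iterations is of order

$$\Big(\frac{L\Delta\sigma^2}{T}\Big)^{\frac1{2p+2}}\Big(\frac{k\sigma^2}{r}\Big)^{\frac p{p+1}}$$

for large $T$. The upper bound needs only smoothness, unbiased noise of bounded variance and batch size one. A matching lower bound holds for every refresh period and momentum parameter, over the usual range of step sizes. All constants are absolute, and $p=\infty$ gives GaLore's worst-case error floor $\Theta(k\sigma^2/r)$. Thus every finite $p$ converges, every extra step worsens the exponent, and the rate does not depend on the matrix dimensions. For $p=1$, accumulating the sketch in an $m\times r$ buffer restores the rate $\mathcal O(1/\sqrt T)$.

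## 1 Introduction

Subspace optimizers save memory by restricting the gradient of an $m\times n$ weight matrix, and hence the optimizer states, to an $r$-dimensional column space that is refreshed periodically. GaLore (Zhao et al., 2024) uses the leading left singular vectors of a stochastic gradient. He et al. (2025) showed that noise can keep the true gradient out of this subspace forever. Their remedy, GoLore, samples the subspace uniformly. It converges, but it ignores the gradient, so they recommend running GaLore first and switching later.

One formula contains both rules. Given a stochastic gradient $G$ and an $m\times r$ Gaussian matrix $\Omega$, take

$$\operatorname{range}\big((GG^\top)^{p/2}\,\Omega\big).\tag{1}$$

For $p=0$ this is GoLore, and as $p\to\infty$ it becomes GaLore. For integer $p$ it is the randomized range finder (Halko et al., 2011), which costs $p$ multiplications by $G$ or $G^\top$. We call the resulting optimizer **PoLore** (**Po**wered **Lo**w-**r**ank proj**e**ction).

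### 1.1 Fundamental questions and main results

The two known cases lie at opposite ends of (1), so we first ask where convergence is lost.

> *Q1. Does convergence survive finitely many power steps, under the assumptions for which GaLore fails?*

It survives every finite number of them. Noise can make the true gradient polynomially unlikely to be selected, but it cannot exclude it. Our rate, $T^{-1/(2p+2)}$, deteriorates as the SVD becomes more accurate.

> *Q2. Is this deterioration real?*

It is. We match the upper bound in $T,L,\Delta,\sigma,k$ and $r$, uniformly in $p$.

> *Q3. Can an intermediate rule do something that neither endpoint can?*

It can converge at a rate that depends on the effective rank $k$ of the true gradient and not on $m$ or $n$. The noise may have full rank. GaLore has no vanishing bound, and GoLore has no dimension-free one.

The table lists leading terms for one layer with $m\le n$, where $R=\sqrt{L\Delta\sigma^2/T}$. One may always take $k=m$.

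| Rule | Batch at a refresh | Mean squared gradient norm | Source |
|---|---|---|---|
| GoLore | $1$ | $\mathcal O((m/r)^{7/4}R)$ | He et al. |
| GaLore | $1$ | need not vanish | He et al. |
| GaLore | $\Theta(\sqrt T)$, $m\times n$ buffer | $\mathcal O((m/r)^{7/4}R)$ | He et al. |
| PoLore, $1\le p<\infty$ | $1$ | $\Theta\big(R^{\frac1{p+1}}(k\sigma^2/r)^{\frac p{p+1}}\big)$ | Theorems 2, 3 |
| GaLore | $1$ | $\Theta(k\sigma^2/r)$ | Theorems 2, 3 |
| PoLore, $p=1$ | $\Theta(\sqrt T)$, $m\times r$ buffer | $\mathcal O((k/r)R)$ | Corollary 4 |

**Contributions.**

- We bound from below the part of the true gradient that (1) captures, under arbitrary unbiased noise of bounded variance, and derive a convergence rate. This answers Q1.
- We prove a matching lower bound with additive noise. This answers Q2.
- We obtain a dimension-free $\mathcal O(1/\sqrt T)$ rate by accumulating a sketch, and show that GoLore has no dimension-free rate. This answers Q3.

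### 1.2 Related work

**Convergent variants of GaLore.** The closest work is He et al. (2025), whose algorithmic framework and assumptions we use. Most later guarantees put the discarded gradient back. LDAdam (Robert et al., 2024) and GreedyLore (Chen et al., 2025) use error feedback, and GUM (Pan et al., 2025) gives sampled layers full-rank updates. Yang et al. (2026) add the residual gradient to each step, and PreFira (2026) also has a guarantee independent of the projection. We keep every update inside the current subspace. SARA (Zhang et al., 2025) does so too, by sampling singular vectors. Its rate depends on the smallest inclusion probability along the trajectory, which the standard assumptions do not bound from below.

**Approximate singular subspaces.** Power steps serve as a cheap substitute for the SVD in PowerSGD (Vogels et al., 2019), GaLore 2 (Su et al., 2025) and Ori (Luo et al., 2026). The expected projector of a Gaussian sketch of a fixed matrix is studied by Dereziński et al. (2020) and Dereziński and Rebrova (2022). Our Lemma 1 is an elementary variant of their estimates. Romanov (2023) analyzes the randomized SVD in a spiked random matrix model. We know of no earlier result on how much of $\mathbb EG$ the subspace (1) captures under general noise, or on the resulting optimization rate.

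### 1.3 Challenges in theoretical analysis

**The sketch approximates the wrong matrix.** Range-finder bounds control the approximation of $G$. We need to approximate $\mathbb EG$, whose singular vectors may be unrelated to those of $G$. Moreover, (1) involves a high power of $G$, while the noise has only two moments.

**A slow direction does not suffice for the lower bound.** A direction that is rarely selected can be compensated by a larger step. We must also show that such a step is harmful, whatever the momentum and refresh period.

## 2 Preliminaries and assumptions

We minimize $f(x)=\mathbb E_\xi F(x;\xi)$, where $x$ collects matrices $X_\ell\in\mathbb R^{m_\ell\times n_\ell}$. After transposing layers if necessary, $m_\ell\le n_\ell$. All unmarked norms are Euclidean or Frobenius.

**Assumption 1 (Lower boundedness).** $f(x^{(0)})-\inf f\le\Delta$.

**Assumption 2 ($L$-smoothness).** $\nabla f$ is $L$-Lipschitz.

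**Assumption 3 (Stochastic gradient).** For all $x$ and $\ell$, the sample $\nabla_\ell F(x;\xi)$ has mean $\nabla_\ell f(x)$ and satisfies $\mathbb E\|\nabla_\ell F(x;\xi)-\nabla_\ell f(x)\|^2\le\sigma_\ell^2$. We put $\sigma^2=\sum_\ell\sigma_\ell^2$.

**Effective rank.** A matrix has *effective rank at most $k$* if its $k$ largest singular values carry at least half of its squared Frobenius norm. Let $k_\ell\in[r_\ell,m_\ell]$ be an integer bounding the effective rank of $\nabla_\ell f(x)$ for all $x$. This is no restriction, because $k_\ell=m_\ell$ always works. Set

$$\delta=\min_\ell\frac{r_\ell}{k_\ell},\qquad R=\sqrt{\frac{L\Delta\sigma^2}{T}}.$$

**PoLore algorithm.** The parameters are a step size $\eta$, a momentum parameter $\beta\in(0,1]$, a period $\tau$ and a refresh batch size $\mathcal B$. Momentum starts at zero. At iteration $t$, each layer does the following.

1. If $\tau\mid t$, draw $\mathcal B$ independent stochastic gradients at $x^{(t)}$, and let $G^{(t)}$ be the last one. Apply (1) to their average with a fresh $\Omega$, and let $P^{(t)}\in\mathbb R^{m\times r}$ be an orthonormal basis of the result. If the dimension is below $r$, complete the basis arbitrarily.
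2. Otherwise, draw one stochastic gradient $G^{(t)}$ and keep $P^{(t)}=P^{(t-1)}$.
3. Update

$$M^{(t)}=P^{(t)\top}\big[(1-\beta)P^{(t-1)}M^{(t-1)}+\beta G^{(t)}\big],\qquad X^{(t+1)}=X^{(t)}-\eta P^{(t)}M^{(t)}.$$

Step 3 is momentum SGD with momentum projection, as in He et al. (2025). We allow any real $p\ge1$. For $p=\infty$ we use the top $r$ left singular vectors and read $\frac1{p+1}=0$ and $\frac p{p+1}=1$. For odd $p$, the matrix in (1) has the same law as $(GG^\top)^{(p-1)/2}G\Omega'$ with Gaussian $\Omega'\in\mathbb R^{n\times r}$.

We write $\Pi=PP^\top$ and measure the error by

$$\mathrm{Err}_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^{(t)})\|^2 .$$

## 3 Convergence of PoLore

**Insight behind convergence.** Suppose the true gradient has $k$ singular values equal to $s$, and the noise occupies a few times $r$ other directions at a level $\nu>s$. The exact SVD discards the true gradient entirely. After $p$ power steps, a fraction of order at most $(s/\nu)^{2p}$ remains. With $s^2=\varepsilon/k$ and $\nu^2\asymp\sigma^2/r$, this fraction scales as $(\delta\varepsilon/\sigma^2)^p$. The next theorem shows that, once noise dominates, no unbiased noise hides the gradient substantially better.

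**Theorem 1 (Gradient capture).** *Let $G$ be a random $m\times n$ matrix with mean $\bar G$ and $\mathbb E\|G-\bar G\|^2\le\sigma^2$. Suppose $\bar G$ has effective rank at most $k$, where $r\le k\le m\le n$, and let $\delta=r/k$. Let $\Pi$ be obtained from $G$ with $p\in[1,\infty]$, and put $\Gamma=\mathbb E\|\Pi\bar G\|^2$. Then, for an absolute constant $C$,*

$$\|\bar G\|^2\le C\Big[\frac\Gamma\delta+\Gamma^{\frac1{p+1}}\Big(\frac{\sigma^2}\delta\Big)^{\frac p{p+1}}\Big].$$

Momentum SGD drives the projected gradient to zero however the subspaces are chosen. Theorem 1 transfers this to the full gradient.

**Theorem 2 (Convergence rate of PoLore).** *Under Assumptions 1–3, let $p\in[1,\infty]$ and $T\ge22+4\sigma^2/(L\Delta)$. Choose*

$$\tau=\Big\lceil10+\sqrt{\sigma^2T/(L\Delta)}\Big\rceil,\qquad \eta=\frac1{10L\tau},\qquad \beta\in[10/\tau,1].$$

*With $R'=R+L\Delta/T$ and an absolute constant $C$,*

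$$\mathrm{Err}_T\le C\Big[\frac{R'}\delta+R'^{\frac1{p+1}}\Big(\frac{\sigma^2}{\mathcal B\delta}\Big)^{\frac p{p+1}}\Big].$$

**Remark 1.** The hyperparameters do not depend on $p$, the ranks or the dimensions. Appendix A.3 treats more general choices.

**Remark 2.** Let $\mathcal B=1$ and $T\ge T_*:=L\Delta/(\delta^2\sigma^2)$. Then $R'\le2R$ and $R\le\delta\sigma^2$, so the second term dominates. The bound becomes $\mathcal O(\varepsilon_p)$, where

$$\varepsilon_p:=R^{\frac1{p+1}}\Big(\frac{\sigma^2}\delta\Big)^{\frac p{p+1}}=\frac{\sigma^2}\delta\Big(\frac{T_*}T\Big)^{\frac1{2p+2}}.\tag{2}$$

This is a weighted geometric mean of the SGD rate $R$ and the level $\sigma^2/\delta$.

## 4 The price of each power step

**Insight behind the lower bound.** On a slope that is hidden by noise, a small step makes too little progress. A large step allows one noisy sample to throw the iterate from a minimizer onto a high plateau, whose slope is hidden in the same way. One of the two effects always applies.

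**Theorem 3 (Lower bound).** *Let $64r\le k\le m\le n$, $\delta=r/k$, $p\in[1,\infty]$, $\mathcal B=1$, $L,\Delta,\sigma>0$ and $T\ge8+16\sigma^2/(L\Delta)$. Let $\eta>0$, $\beta\in(0,1]$ and $\tau\ge1$ satisfy*

$$\eta\le\beta/L\qquad\text{or}\qquad\min\{\tau,1/\beta\}\le\sqrt{\sigma^2T/(L\Delta)}.\tag{3}$$

*There is a problem on one $m\times n$ layer satisfying Assumptions 1–3, with gradients of rank at most $k$ and state-independent additive noise, on which*

$$\mathrm{Err}_T\ge c\min\{L\Delta,\varepsilon_p\}.$$

*Here $c>0$ is absolute. For $p=\infty$, condition (3) is not needed.*

**Remark 3.** The first alternative in (3) includes the hyperparameters of Theorem 2 and those of the convergence theorems of He et al. (2025). The second includes every $\eta$ and $\tau$ once $\beta$ is fixed and $T$ is large. Theorems 2 and 3 therefore match whenever $T\ge T_*$ and $\varepsilon_p$ is below the trivial level $L\Delta$, under their stated conditions.

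**Remark 4.** For $p=\infty$ and $L\Delta\ge\sigma^2/\delta$, the worst-case error floor of GaLore is $\Theta(k\sigma^2/r)$. By (2), taking $p\ge\log(T/T_*)$ already gives the same worst-case error as the exact SVD, up to a constant.

## 5 Accumulated sketches: the standard rate without the dimension

He et al. (2025) point out that large-batch GaLore needs either more activation memory or a full-size gradient accumulator. For $p=1$ this cost disappears, because the sketch is linear:

$$\Big(\sum_{b=1}^{\mathcal B}G_b\Big)\Omega'=\sum_{b=1}^{\mathcal B}G_b\Omega'.$$

The samples can be processed one at a time, storing only $\Omega'$ and an $m\times r$ sum.

**Corollary 4 (Accumulated PoLore).** *In Theorem 2, take $p=1$ and $\mathcal B=\tau$. The method uses at most $3T$ stochastic gradients and $\mathcal O(r_\ell(m_\ell+n_\ell))$ optimizer memory per layer, and*

$$\mathrm{Err}_T\le\frac C\delta\Big(\frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma^2}T}\Big).$$

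When $k_\ell=\mathcal O(r_\ell)$, this is the order of full-space SGD, which is optimal for stochastic first-order methods (Arjevani et al., 2023). Uniform subspaces cannot achieve it.

**Proposition 5 (GoLore depends on the dimension).** *There is a noiseless problem on one $m\times n$ layer, with gradients of rank at most one and satisfying Assumptions 1–2, on which GoLore has $\mathrm{Err}_T\ge2L\Delta(1-rT/m)$ for all hyperparameters.*

## 6 Connections with other algorithms

**Connection with the randomized SVD.** Standard implementations sketch with more than $r$ columns and then truncate to rank $r$. Truncation brings back non-convergence, as a version of the counterexample of He et al. (2025) shows. Take $f(X)=\frac L2X_{11}^2$ with $0<LX^{(0)}_{11}<\sigma/\sqrt r$, and noise $\pm\frac\sigma{\sqrt r}\sum_{i=2}^{r+1}e_ie_i^\top$. Every sample has rank $r+1$, so one extra sketch column recovers its range exactly. Truncation then discards $e_1$, and $X_{11}$ never moves. Theorem 2 applies when the whole sketched range is kept.

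**Connection with PowerSGD.** PowerSGD starts its power step from the previous subspace and uses error feedback. PoLore starts from a fresh Gaussian matrix, which gives positive weight to every direction in the range of the sample. It keeps no error buffer.

## 7 Conclusion and Limitations

Along the path from GoLore to GaLore, convergence is lost only at the endpoint. Each power step worsens the worst-case exponent according to (2), while the first step already replaces the matrix dimension by the effective rank.

Our analysis covers momentum SGD with constant hyperparameters, and not Adam. For finite $p$, the lower bound leaves open the case in which both alternatives of (3) fail. It also uses a rare noise value whose size grows with $T$, so lighter tails might allow a better exponent. We have not optimized the constants, and we report no experiments.

## Appendix A. Theoretical proofs

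### A.1 Notations and useful lemmas

Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$ and $b=1-\beta$. The letter $C$ denotes an absolute constant that may change between occurrences. The lifted momentum $\tilde M^{(t)}=P^{(t)}M^{(t)}$ satisfies

$$\tilde M^{(t)}=\Pi^{(t)}\big(b\tilde M^{(t-1)}+\beta G^{(t)}\big),\qquad X^{(t+1)}=X^{(t)}-\eta\tilde M^{(t)}.\tag{4}$$

**Lemma 1 (Weights of the range finder).** *Let $G=\sum_{i=1}^m\sqrt{\lambda_i}\,u_iv_i^\top$ be the SVD of a fixed matrix of rank at least $r$, and let $1\le p<\infty$. Choose $\mu>0$ so that the numbers $q_i=\min\{1,(\lambda_i/\mu)^p\}$ sum to $r/2$. Then*

$$\mathbb E\,\Pi\succeq\frac14\sum_iq_iu_iu_i^\top.$$

*Proof.* The sum is continuous in $\mu$ and runs from $\operatorname{rank}G$ to $0$, so $\mu$ exists. Work in the basis $(u_i)$. Up to scaling, the matrix $Y$ in (1) has rows $d_j\omega_j^\top$, where $d_j^2=(\lambda_j/\mu)^p$ and the $\omega_j\in\mathbb R^r$ are independent standard Gaussian vectors. Changing the sign of one $\omega_j$ shows that $\mathbb E\Pi$ is diagonal.

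Fix $i$ with $\lambda_i>0$, and let $K=\{j\ne i:\lambda_j\ge\mu\}$. Then $|K|\le r/2$. The orthogonal complement of $\{\omega_j:j\in K\}$ almost surely has dimension $r'=r-|K|\ge r/2$. Let $z$ be the normalized projection of $\omega_i$ onto this complement. Then $V=\langle\omega_i,z\rangle^2/r'$ has law $\chi^2_{r'}/r'$, so $\mathbb EV=1$ and $\mathbb EV^2\le3$.

Since $Yz$ lies in the range of $\Pi$,

$$\Pi_{ii}\ge\frac{(Yz)_i^2}{\|Yz\|^2}=\frac{d_i^2r'V}{d_i^2r'V+\sum_{j\notin K\cup\{i\}}q_j\langle\omega_j,z\rangle^2}.$$

Given $\omega_i$ and $(\omega_j)_{j\in K}$, the last sum has mean at most $r/2\le r'$. Jensen's inequality, the bound $d_i^2\ge q_i$ and Cauchy–Schwarz give

$$\mathbb E\Pi_{ii}\ge\mathbb E\frac{q_iV}{q_iV+1}\ge\frac{(\mathbb E\,q_iV)^2}{\mathbb E[q_iV(q_iV+1)]}\ge\frac{q_i}{3q_i+1}\ge\frac{q_i}4.\qquad\square$$

### A.2 Gradient capture

*Proof of Theorem 1.* Put $\varepsilon=\|\bar G\|^2$ and $E=G-\bar G$, and assume $\varepsilon>0$. Let $\Theta$ project onto $k$ leading right singular vectors of $\bar G$. Unbiasedness gives

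$$\varepsilon/2\le\|\bar G\Theta\|^2=\mathbb E\langle\bar G\Theta,G\rangle.\tag{5}$$

Write $G=\sum_{i=1}^m\sqrt{\lambda_i}u_iv_i^\top$ with $\lambda_1\ge\dots\ge\lambda_m$.

**The case $p=\infty$.** We have $\|G\Theta\|^2\le\sum_{i\le k}\lambda_i\le\|\Pi G\|^2/\delta$, and $\|\Pi G\|_{L^2}\le\sqrt\Gamma+\sigma$. Thus (5) gives $\varepsilon/2\le\sqrt{\varepsilon/\delta}\,(\sqrt\Gamma+\sigma)$. Hence $\varepsilon\le8(\Gamma+\sigma^2)/\delta$.

**The case $p<\infty$.** Fix a realization of $G$, and set

$$g_i=\|u_i^\top\bar G\|,\qquad e_i=\|u_i^\top E\|,\qquad w_i=\|\Theta v_i\|.$$

Then

$$\sum_i g_i^2=\varepsilon,\quad\sum_i e_i^2=\|E\|^2,\quad\sum_i w_i^2\le k,\quad w_i\le1,\quad\sqrt{\lambda_i}\le g_i+e_i,$$

and $\langle\bar G\Theta,G\rangle\le\sum_i\sqrt{\lambda_i}\,g_iw_i$.

If $\operatorname{rank}G\ge r$, take $\mu$ and $q_i$ from Lemma 1. Otherwise put $q_i=\mathbf 1\{\lambda_i>0\}$; in this case the range of $\Pi$ contains that of $G$. In both cases $Q=\sum_iq_ig_i^2$ satisfies $Q\le\varepsilon$ and $Q\le4\,\mathbb E[\|\Pi\bar G\|^2\mid G]$.

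Let $a=\delta/512$, $I=\{i:q_i\ge a\}$ and $J=\{i:q_i<a\}$. Since $\sum_Ig_i^2\le Q/a$,

$$\sum_{I}\sqrt{\lambda_i}\,g_iw_i\le\sum_I(g_i^2+g_ie_i)\le Q/a+\sqrt{Q/a}\,\|E\|.\tag{6}$$

Let $S_J$ be the corresponding sum over $J$. It vanishes if $\operatorname{rank}G<r$. Otherwise put $\theta=\mu a^{1/p}$. Then $\lambda_i\ge\theta$ on $I$ and $\lambda_i<\theta$ on $J$, so

$$S_J\le\sqrt{k\theta\varepsilon}.\tag{7}$$

The $q_i$ sum to $r/2$, so at least one of the following three cases occurs.

*(a) The indices with $e_i>g_i$ have total weight at least $r/4$.* On these indices $q_i\le\lambda_i/\mu\le4e_i^2/\mu$, so $\mu\le16\|E\|^2/r$. On $J$ we have $\sqrt{\lambda_i}=q_i^{1/(2p)}\sqrt\mu$. Hölder's inequality gives

$$S_J=\sum_J(q_ig_i^2)^{\frac1{2p}}(g_i^2)^{\frac{p-1}{2p}}(\mu w_i^2)^{\frac12}\le Q^{\frac1{2p}}\varepsilon^{\frac{p-1}{2p}}\sqrt{k\mu}\le4Q^{\frac1{2p}}\varepsilon^{\frac{p-1}{2p}}\frac{\|E\|}{\sqrt\delta}.$$

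*(b) The indices in $I$ with $g_i\ge e_i$ have total weight at least $r/8$.* On these indices $g_i^2\ge\lambda_i/4\ge\theta/4$, so $Q\ge r\theta/32$. By (7),

$$S_J\le\sqrt{32\varepsilon Q/\delta}\le\varepsilon/8+64Q/\delta.$$

*(c) The indices in $J$ with $g_i\ge e_i$ have total weight at least $r/8$.* On these indices $q_i=a(\lambda_i/\theta)^p\le4ag_i^2/\theta$, so $r/8\le4a\varepsilon/\theta$. Hence $k\theta\le\varepsilon/16$, and (7) gives $S_J\le\varepsilon/4$.

Since $Q\le\varepsilon$, the last term of (6) is at most $23\,Q^{\frac1{2p}}\varepsilon^{\frac{p-1}{2p}}\|E\|/\sqrt\delta$. In all cases, therefore,

$$\langle\bar G\Theta,G\rangle\le\frac{3\varepsilon}8+\frac{576\,Q}\delta+27\,Q^{\frac1{2p}}\varepsilon^{\frac{p-1}{2p}}\frac{\|E\|}{\sqrt\delta}.$$

Let $\bar Q=\mathbb EQ\le4\Gamma$. Cauchy–Schwarz and Jensen give $\mathbb E[Q^{1/(2p)}\|E\|]\le\bar Q^{1/(2p)}\sigma$. Taking expectations and using (5),

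$$\frac\varepsilon8\le\frac{576\,\bar Q}\delta+27\,\bar Q^{\frac1{2p}}\varepsilon^{\frac{p-1}{2p}}\frac\sigma{\sqrt\delta}.$$

One of the two terms is at least $\varepsilon/16$. So either $\varepsilon\le9216\,\bar Q/\delta$ or $\varepsilon\le432^2\,\bar Q^{\frac1{p+1}}(\sigma^2/\delta)^{\frac p{p+1}}$. $\square$

### A.3 Convergence of PoLore

Regard the layerwise projectors in period $j$ as one orthogonal projector $\Pi_j$ on the parameter space. Write $\nabla_j=\nabla f(x^{(j\tau)})$ and $\bar\sigma=\sigma/\sqrt\tau$. The next lemma allows $\Pi_j$ to depend on the samples drawn at time $j\tau$.

**Lemma 2 (Projected gradients).** *Suppose Assumptions 1–3 hold, $\beta\tau\ge10$, $\eta\tau L\le1/10$ and $T=K\tau$. Then*

$$A^2:=\frac1K\sum_{j<K}\mathbb E\|\Pi_j\nabla_j\|^2\le\frac{3\Delta}{\eta T}+10\bar\sigma^2,$$

$$\frac1T\sum_{t<T}\mathbb E\big\|\nabla f(x^{(t)})-\nabla_{\lfloor t/\tau\rfloor}\big\|^2\le\frac{(A+\bar\sigma)^2}{25}.$$

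*Proof.* All second moments below are finite, by induction on $t$. Fix a period $j$, and index its steps by $i=0,\dots,\tau-1$. Let $\tilde m_i$ be the lifted momenta, $\bar m$ their average and $\tilde m_-$ the incoming momentum. Define

$$a_j=\|\Pi_j\nabla_j\|_{L^2},\qquad z_j=\frac{\|\tilde m_-\|_{L^2}}{\beta\tau},\qquad u_j=\max_{i\le\tau}\frac{\|x^{(j\tau+i)}-x^{(j\tau)}\|_{L^2}}{\eta\tau},\qquad y_j=\|\bar m-\Pi_j\nabla_j\|_{L^2}.$$

The stochastic gradient at step $i$ is $\hat g_i=\nabla_j+d_i+\xi_i$. Here the $\xi_i$ are martingale differences of variance at most $\sigma^2$, and smoothness gives $\|d_i\|_{L^2}\le u_j/10$. For deterministic weights $\alpha_i$, dropping the projector gives

$$\Big\|\Pi_j\sum_i\alpha_i\xi_i\Big\|_{L^2}\le\sigma\Big(\sum_i\alpha_i^2\Big)^{1/2}.$$

This requires no independence between $\Pi_j$ and $\xi_0$.

Unrolling (4), for $N\le\tau$,

$$\sum_{i<N}\tilde m_i=\Big(\sum_{i<N}b^{i+1}\Big)\Pi_j\tilde m_-+\sum_{i<N}(1-b^{N-i})\Pi_j\hat g_i.$$

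Since $\sum_ib^{i+1}\le1/\beta$, we get $u_j\le z_j+a_j+u_j/10+\bar\sigma$. That is,

$$u_j/10\le(a_j+z_j+\bar\sigma)/9.\tag{8}$$

For $N=\tau$, the coefficient of $\Pi_j\nabla_j$ in $\bar m$ differs from one by at most $1/(\beta\tau)\le1/10$. Hence

$$y_j\le z_j+\frac{a_j}{10}+\frac{u_j}{10}+\bar\sigma\le\frac{19}{90}a_j+\frac{10}9(z_j+\bar\sigma).\tag{9}$$

The outgoing momentum is $b^\tau\Pi_j\tilde m_-+\beta\sum_ib^{\tau-1-i}\Pi_j\hat g_i$. Its noise part has $L^2$ norm at most $\sqrt\beta\,\sigma$, and $b^\tau\le1/10$. Therefore

$$z_{j+1}\le\frac{z_j}{10}+\frac1{10}\Big(a_j+\frac{u_j}{10}\Big)+\frac{\bar\sigma}3\le\frac{a_j+z_j}9+\frac{\bar\sigma}2.\tag{10}$$

Let $Z,U,Y$ be the root mean squares of $z_j,u_j,y_j$ over $j<K$. Since $z_0=0$, (10) and Minkowski's inequality give $Z\le A/8+9\bar\sigma/16$. Then (8) gives $U/10\le(A+\bar\sigma)/5$, which proves the second claim. Also (9) gives $Y\le0.35A+1.74\bar\sigma$, so $Y^2\le A^2/4+7\bar\sigma^2$.

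The displacement over a period is $-\eta\tau\bar m$, and it lies in the range of $\Pi_j$. Smoothness and $\eta\tau L\le1$ give

$$f(x^{((j+1)\tau)})\le f(x^{(j\tau)})-\frac{\eta\tau}2\|\Pi_j\nabla_j\|^2+\frac{\eta\tau}2\|\bar m-\Pi_j\nabla_j\|^2.$$

Summing and taking expectations yields $A^2\le2\Delta/(\eta T)+Y^2$. The first claim follows. $\square$

**Theorem 6 (General hyperparameters).** *Under Assumptions 1–3, let $\beta\tau\ge10$, $\eta\tau L\le1/10$ and $\tau\le T$. With $S=\Delta/(\eta T)+\sigma^2/\tau$,*

$$\mathrm{Err}_T\le C\Big[\frac S\delta+S^{\frac1{p+1}}\Big(\frac{\sigma^2}{\mathcal B\delta}\Big)^{\frac p{p+1}}\Big].$$

*Proof.* First let $T=K\tau$. Condition on the past before the $j$-th refresh, and apply Theorem 1 to each layer with variance $\sigma_\ell^2/\mathcal B$. Sum over layers using Hölder's inequality:

$$\sum_\ell\Gamma_\ell^{\frac1{p+1}}(\sigma_\ell^2)^{\frac p{p+1}}\le\Big(\sum_\ell\Gamma_\ell\Big)^{\frac1{p+1}}(\sigma^2)^{\frac p{p+1}}.$$

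The resulting bound is concave in $\sum_\ell\Gamma_\ell$. Averaging over the past and over $j$ therefore gives

$$\frac1K\sum_{j<K}\mathbb E\|\nabla_j\|^2\le C\Big[\frac{A^2}\delta+(A^2)^{\frac1{p+1}}\Big(\frac{\sigma^2}{\mathcal B\delta}\Big)^{\frac p{p+1}}\Big].$$

By Lemma 2, $A^2\le10S$, and $\mathrm{Err}_T$ is at most twice the left side plus $CS$. For general $T$, extend the run to $\lceil T/\tau\rceil\tau\le2T$ iterations, which loses at most a factor of two. $\square$

*Proof of Theorem 2.* The condition on $T$ ensures $\tau\le T$. The stated choices give $S\le110L\Delta/T+11R$, so Theorem 6 applies. $\square$

*Proof of Corollary 4.* We have $\sigma^2/\mathcal B\le R$, so both terms in Theorem 2 are at most $R'/\delta$. The number of samples is at most $T+\tau\lceil T/\tau\rceil\le3T$. The stored matrices are $P$, $M$, $\Omega'$ and the running sketch. $\square$

### A.4 The lower bound

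Placing the noise in rows disjoint from the gradient comes from the counterexample of He et al. (2025). Rare large noise values are a familiar device in lower bounds for SGD; see, for example, Sadiev et al. (2023).

**Construction.** We choose an absolute constant $c_1\le1$ sufficiently small, and then an absolute constant $c_0$ sufficiently small relative to $c_1$. Put

$$\varepsilon=c_0\min\{L\Delta,\varepsilon_p\},\quad g=\sqrt\varepsilon,\quad h=\min\{\tau,1/\beta\},\quad\bar\eta=\eta\beta h\le\eta,\quad H=c_1\max\{\Delta,\bar\eta RT\}.$$

Let $d=16r$ and $k_0=k-2d$, so that $k_0\ge k/2\ge d$. Call the first $k_0$ rows *hidden* and the next $d$ rows *visible*. Define three $m\times n$ matrices with disjoint column supports:

$$U=\frac1{\sqrt{k_0}}\sum_{i\le k_0}e_ie_i^\top,\qquad J_1=\sum_{i\le d}e_{k_0+i}e_{k_0+i}^\top,\qquad J_2=\sum_{i\le d}e_{k_0+i}e_{k_0+d+i}^\top.$$

Let $s^2=\varepsilon/k_0$ and $\nu^2=\sigma^2/(2d)$. Then

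$$s^2/\nu^2\le64\,\delta\varepsilon/\sigma^2.\tag{11}$$

Fix a smooth $\phi:\mathbb R\to[0,2]$ with bounded first and second derivatives and with $\phi(u)=1+u$ for $|u|\le1/2$. Define

$$\psi(X)=H\phi\big(g\langle U,X\rangle/H\big).$$

Its gradient equals $gU$ when $|\langle U,X\rangle|\le H/(2g)$. Everywhere, $\|\nabla\psi\|\le Cg$ and $\|\nabla^2\psi\|_{\rm op}\le C\varepsilon/H\le Cc_0L/c_1$.

A *linear run* is a run of the algorithm in which every sample equals $gU+\zeta\nu J_1$, with independent random signs $\zeta$.

**Lemma 3 (Linear runs).** *Let $p<\infty$. The projectors chosen at the refreshes of a linear run are i.i.d., and $\mathbb E\Pi\preceq I/16$. Suppose the run starts at a refresh, with $\langle U,X\rangle=0$ and with zero momentum in the first $k_0$ columns. Then, with probability at least $3/4$, it satisfies $|\langle U,X\rangle|\le H/(2g)$ for the next $T$ steps.*

*Proof.* For every sample, $GG^\top$ is diagonal, equal to $s^2$ on hidden rows, $\nu^2$ on visible rows and zero elsewhere. So the projectors are i.i.d. By symmetry, $\mathbb E\Pi$ is diagonal and constant on each of these blocks. Its trace is $r$, so $\mathbb E\Pi\preceq(r/d)I=I/16$.

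Let $\Omega_{\rm h}$ and $\Omega_{\rm v}$ be the hidden and visible rows of $\Omega$. The matrix $Y$ in (1) satisfies $Y^\top Y\succeq\nu^{2p}\Omega_{\rm v}^\top\Omega_{\rm v}$, and $\Pi=Y(Y^\top Y)^{-1}Y^\top$. The inverse Wishart mean is $\mathbb E(\Omega_{\rm v}^\top\Omega_{\rm v})^{-1}=I/(d-r-1)$. Hence

$$\varrho:=\mathbb E\|\Pi U\|^2\le\frac{(s/\nu)^{2p}}{k_0}\,\mathbb E\operatorname{tr}\big[\Omega_{\rm h}(\Omega_{\rm v}^\top\Omega_{\rm v})^{-1}\Omega_{\rm h}^\top\big]=\Big(\frac s\nu\Big)^{2p}\frac r{d-r-1}\le\Big(\frac s\nu\Big)^{2p}.$$

By (2), (11) and $c_0\le1/64$, we obtain $\varrho\varepsilon\le c_0R$.

Let $N_t$ be the lifted momentum with all but its first $k_0$ columns set to zero. At position $i\in\{0,\dots,\tau-1\}$ of a period,

$$N_t=(1-b^{i+1})\,g\,\Pi U+b^{i+1}\Pi N_-,$$

where the incoming momentum $N_-$ is independent of $\Pi$. Since $1-b^{i+1}\le\min\{1,\beta\tau\}=\beta h$,

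$$\|N_t\|_{L^2}\le\beta hg\sqrt\varrho+\tfrac14\|N_-\|_{L^2}.$$

Induction over periods gives $\|N_t\|_{L^2}\le\frac43\beta hg\sqrt\varrho$. Because $\langle U,N_t\rangle=\langle\Pi U,N_t\rangle$, Cauchy–Schwarz gives $\mathbb E|\langle U,N_t\rangle|\le\frac43\beta hg\varrho$. Thus, over $T$ steps,

$$\mathbb E\max|\langle U,X\rangle|\le\frac43\bar\eta Tg\varrho\le\frac{4c_0}{3c_1}\cdot\frac Hg.$$

Markov's inequality completes the proof when $c_0\le c_1/11$. $\square$

*Proof of Theorem 3.* In every case $X^{(0)}=0$, and the oracle is $F(X;\xi)=f(X)+\langle\xi,X\rangle$ for a mean-zero noise matrix $\xi$. The gradient is supported on at most $k$ columns, so its rank is at most $k$.

**The case $p=\infty$.** Take $f=\psi$ with $H$ replaced by $c_1\Delta$, and $\xi=\zeta\nu J_1$. Assumptions 1–3 hold. By (11), $s<\nu$ when $c_0<1/64$. So the top $r$ left singular vectors are supported on visible rows, and $\langle U,X\rangle$ stays zero. Hence $\mathrm{Err}_T=\varepsilon$.

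From now on, $p<\infty$.

**Small steps: $\bar\eta RT\le\Delta$.** Take $f=\psi$ and $\xi=\zeta\nu J_1$. Here $H=c_1\Delta$, so Assumptions 1–3 hold. Couple the actual run with a linear run through the same signs and Gaussian matrices. They coincide while $|\langle U,X\rangle|\le H/(2g)$. Lemma 3 gives $\mathrm{Err}_T\ge3\varepsilon/4$.

**Large steps: $\bar\eta RT>\Delta$.** Equivalently, $\bar\eta>R/(L\sigma^2)$. In this case

$$h\le\sigma^2/R.\tag{12}$$

Indeed, (12) is the second alternative in (3). The first alternative gives $h\le1/\beta\le1/(\eta L)\le1/(\bar\eta L)<\sigma^2/R$.

*The instance.* Take

$$\xi=\zeta\nu\big(J_1+\chi\sqrt T\,J_2\big),$$

where $\chi$ is an independent Bernoulli variable of mean $1/T$. The variance is $2d\nu^2=\sigma^2$. Call a step with $\chi=1$ a *spike*.

Let $Z(X)$ be $X$ with all columns outside the support of $J_2$ set to zero. Put

$$v=\beta\nu\sqrt{rT}=\beta\sigma\sqrt{T/32},\qquad D=\frac{\eta hv}{16}=\frac{\bar\eta\sigma}{16}\sqrt{T/32}.$$

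Fix a smooth nondecreasing $\omega:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Define

$$f(X)=\omega\big(\|Z(X)\|/D\big)\,\psi(X).$$

Then $f\ge0=f(0)$, so Assumption 1 holds. The Hessian has operator norm at most

$$C\Big(\frac H{D^2}+\frac gD+\frac\varepsilon H\Big)\le C\Big(\frac H{D^2}+\frac\varepsilon H\Big)\le C\Big(\frac{c_1R}{\bar\eta\sigma^2}+\frac{c_0L}{c_1}\Big)\le L.$$

On the *plateau* $\{\|Z(X)\|\ge D,\ |\langle U,X\rangle|\le H/(2g)\}$ we have $\nabla f=gU$.

*One spike.* Consider the event that exactly one spike occurs before time $T$, at a time $t_0<T/2$ with $(t_0\bmod\tau)<\tau/2$. There are at least $T/4$ such times, so the event has probability at least

$$\frac T4\cdot\frac1T\Big(1-\frac1T\Big)^{T-1}\ge\frac1{4e}.$$

Condition on this event and on $t_0$. This does not change the law of the signs or of the Gaussian matrices.

Up to time $t_0$ we have $Z=0$ and $\nabla f=0$. Every refresh sample so far is supported on the visible rows and has rank $d\ge r$, including a sample drawn at $t_0$. So the projector $\Pi$ of the period containing $t_0$ has its range in the visible rows. Throughout that period, $\Pi U=0$ and $\psi=H$, and the first $k_0$ columns of the iterate and of the momentum vanish.

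*Reaching the plateau.* The spike puts momentum $\beta\zeta\nu\sqrt T\,\Pi J_2$ in the $Z$ columns. Write it as $-v\mathbf e$, where $\|\mathbf e\|=1$ and $\Pi\mathbf e=\mathbf e$. The gradient in these columns is radial. So, during the rest of the period, $Z=z_t\mathbf e$ and the corresponding momentum is $-w_t\mathbf e$. As long as $z_t\ge0$,

$$z_{t+1}=z_t+\eta w_t,\qquad w_t=bw_{t-1}-\frac{\beta H}D\,\omega'(z_t/D)\quad(t>t_0),$$

with $z_{t_0}=0$ and $w_{t_0}=v$.

The steps $t_0+i$ with $0\le i<\lceil h/2\rceil$ all lie in this period, and they satisfy $b^i\ge1-\beta i\ge1/2$. By (12), the total momentum removed by the gradient during these steps is at most

$$\frac{C\beta hH}D\le\frac{Cc_1\beta hR\sqrt T}\sigma\le Cc_1v\le\frac v4.$$

By induction, $v/4\le w_{t_0+i}\le v$ for all these $i$. At $t_1=t_0+\lceil h/2\rceil$ we therefore have $z_{t_1}\ge\eta hv/8=2D$, so the iterate is on the plateau. The condition on $T$ and (12) give $h\le T/4$ and $t_1\le3T/4$.

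*Staying on the plateau.* From time $t_1$, couple the actual run with a linear run started in the same state. They coincide as long as the linear run stays on the plateau. Let $\Pi_1,\Pi_2,\dots$ be the projectors of the linear run at its subsequent refreshes.

Until the first of these refreshes, $\langle\mathbf e,Z\rangle$ does not decrease. In the $i$-th subsequent period, the increments of $Z$ are nonnegative multiples of $\Pi_i\cdots\Pi_1\mathbf e$, with coefficients summing to at most $\eta hv=16D$. For $i=1$ we have $\langle\mathbf e,\Pi_1\mathbf e\rangle\ge0$. For $i\ge2$, Lemma 3 gives

$$\mathbb E|\langle\mathbf e,\Pi_i\cdots\Pi_1\mathbf e\rangle|\le\|\Pi_i\mathbf e\|_{L^2}\,\|\Pi_i\cdots\Pi_1\mathbf e\|_{L^2}\le4^{-(i+1)}.$$

The expected total decrease of $\langle\mathbf e,Z\rangle$ is thus at most $16D\sum_{i\ge2}4^{-(i+1)}=D/3$. So, with probability at least $2/3$, we have $\|Z\|\ge\langle\mathbf e,Z\rangle\ge D$ at all later times.

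By Lemma 3, the other plateau condition holds until time $T$ with probability at least $3/4$. Both hold with probability at least $5/12$, and then $\|\nabla f\|^2=\varepsilon$ for at least $T/4$ iterations. Therefore

$$\mathrm{Err}_T\ge\frac1{4e}\cdot\frac5{12}\cdot\frac\varepsilon4\ge\frac\varepsilon{110}.\qquad\square$$

### A.5 Dimension dependence of GoLore

*Proof of Proposition 5.* Take $f(X)=\frac L2\|Xe_1-ae_1\|^2$ with $a^2=2\Delta/L$, and $X^{(0)}=0$. The gradient has rank at most one.

For $t<T$, the vector $X^{(t)}e_1$ lies in the sum $\mathcal S$ of all subspaces drawn before time $T$. This sum has dimension at most $rT$ and a rotation-invariant law. Its projector therefore satisfies $\mathbb E\|\Pi_{\mathcal S}e_1\|^2\le rT/m$. Hence

$$\mathbb E\|\nabla f(X^{(t)})\|^2\ge L^2a^2\,\mathbb E\|(I-\Pi_{\mathcal S})e_1\|^2\ge2L\Delta\Big(1-\frac{rT}m\Big).\qquad\square$$
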